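\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pfend}{\hfill$\blacksquare$}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Asymptotics of Huber Regression
for Asymmetric Realized GARCH-It\^o Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{KS} on Huber
regression in the asymmetric realized GARCH-It\^o model. An exact identity for
the GARCH recursion turns the optimality of the estimator directly into the
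rate $m^{-1/4}+n^{(1-b)/b}$, where $n$ is the number of days, $m$ is the
intra-day sample size, and $b\in(1,2]$ is the order of the finite error moment.
No consistency step, stochastic equicontinuity, Hessian, or Lindeberg condition
is needed. We obtain the stated limit law for all $b\in(1,2)$ and show that it
is a point mass at zero. For $b=2$, the stated covariance matrix needs a
correction. We derive the correct one and determine when the two agree.
\end{abstract}

\noindent\textbf{Keywords:} basic inequality, heavy tail, Huber loss,
pseudo-linear regression, realized volatility

\section{Introduction}\label{SEC-1}

Forecasts of volatility are a basic input to the pricing and control of
financial risk. The GARCH family \citep{Engle,Bollerslev} produces them from
daily returns, and the realized GARCH model \citep{Hansen} adds volatility
measures computed from intra-day prices. GARCH-It\^o models embed such daily
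recursions in a continuous-time price process \citep{KW,Song}. In this line of
work, \citet{KS} introduced the asymmetric realized GARCH-It\^o (ARGI) model,
which accommodates jumps, clustering, leverage, and an intra-day U-shape.

When returns have only $2b$ finite moments with $b\in(1,2]$, the errors in the
daily regression have only $b$. For this reason, \citet{KS} estimated the ARGI
model by the adaptive Huber regression of \citet{Sun}. Their main result,
Theorem 1, gives the rate $m^{-1/4}+n^{(1-b)/b}$ and, for $b>3/2$, a normal
limit. Their proof is the only one we know. It establishes a uniform law of
large numbers through stochastic equicontinuity, locates the maximizer of the
conditionally expected criterion, and deduces consistency. It then expands the
score, proves convergence of the Hessian, and turns to a Lindeberg condition for
a triangular array.

In this paper, we replace this chain by one comparison, between the loss at the
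estimator and the loss at the true parameter. The conditional variance $h_i$
satisfies, on the whole parameter space,
\begin{equation}\label{idea}
h_i(\theta)-h_i(\theta_0)=(\theta-\theta_0)^{\top}
\sum_{k=1}^{i-1}\gamma^{k-1}z_{i-k},
\end{equation}
where $\gamma$ is a coordinate of $\theta$ and the vectors $z_i$ do not involve
$\theta$. The linear part of the loss is therefore a power series in $\gamma$
whose coefficients are free of $\theta$, and a martingale moment inequality
bounds it term by term. The quadratic part is bounded below because one
subtraction inverts the filter in \eqref{idea}. The two bounds give the rate,
and the limit law follows from the same estimates.

The argument also yields more than the original one. It proves the rate without
stationarity, which \citet{KS} omit from that part of their statement but use in
its proof. It derives the non-degeneracy of the regressors from the model, and
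it removes the restriction $b>3/2$. One assertion has to be corrected. At $b=2$,
the stated covariance matrix is valid if and only if a certain expectation
factorizes, and the assumptions do not ensure that it does. We prove the limit
law with the correct matrix, and hence the original statement in every case in
which it is true.

The ingredients are known. Identities like \eqref{idea} underlie pseudo-linear
regression and adaptive filtering \citep{Ljung,Solo,Johnson}. Comparing two
values of the loss is the basic inequality of M-estimation \citep{vdG}; see
\citet{Stamouli} and \citet{Paulin} for related least squares analyses of
ARMA-type models. \citet{Sun} bound the curvature of the Huber loss by keeping
the observations in its quadratic zone. Our non-degeneracy argument is a
first-moment variant of the martingale small-ball method of \citet{Simchowitz},
and our last step completes a square as in \citet[Chapter VII]{Pollard}. The
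contribution here is to combine them so that the estimator need not be localized
first.

Section \ref{SEC-2} recalls the ARGI model and states the non-degeneracy
property. Section \ref{SEC-3} describes the estimator and states the theorem,
and Section \ref{SEC-4} concludes. All proofs are in the Appendix, and they use
no lemma or proposition of \citet{KS}.

\section{Asymmetric realized GARCH-It\^o models}\label{SEC-2}

All processes are adapted to a filtration $(\FF_t)$, and
$E_i=E[\,\cdot\mid\FF_i]$. The log-price satisfies
\[
dX_t=\mu\,dt+\sigma_t\,dB_t+dZ_t,\qquad Z_t=\int_0^tJ_s\,dL_s,
\]
where $L$ is a Poisson process with intensity $\lambda>0$ and the jump sizes are
i.i.d.\ with $0<E[J^2]<\infty$. The return, integrated volatility, and jump
variation of day $i$ are
\[
R_i=X_i-X_{i-1},\qquad U_i=\int_{i-1}^i\sigma_t^2\,dt,\qquad
Q_i=\int_{i-1}^iJ_t^2\,dL_t .
\]
The ARGI model has positive parameters $\omega_1,\omega_2,\gamma_0,\alpha,\beta$
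and specifies, for $i-1\le t<i$,
\begin{align}
\sigma_t^2&=p_t+\beta\int_{i-1}^t\sigma_s^2\,ds-\alpha(X_t-X_{i-1})
+\int_{i-1}^t\varphi_s\,dW_s,\label{ARGI}\\
\sigma_i^2&=\gamma_0\omega_1-\omega_2+\gamma_0\sigma_{i-1}^2+\beta U_i
-\alpha R_i .\label{reset}
\end{align}
Here $\int\varphi\,dW$ is a martingale and
\[
p_t=\sigma_{i-1}^2+\gamma_0(t-i+1)^2(\omega_1+\sigma_{i-1}^2)
-(t-i+1)(\omega_2+\sigma_{i-1}^2).
\]
The Brownian motions $B$ and $W$ may be correlated. The jumps are independent in
the usual sense: the increments of $Z$ after time $t$ are independent of
$\FF_t$, and $B$ and $W$ remain Brownian motions for the filtration
$(\FF_t\vee\sigma(Z))$. Throughout, $\sup_tE[\sigma_t^{2b}]<\infty$ for some
$b\in(1,2]$.

Equation \eqref{ARGI} is a linear differential equation for
$\int_{i-1}^t\sigma_s^2\,ds$. Solving it gives
\begin{equation}\label{solve}
U_i=\int_{i-1}^ie^{\beta(i-t)}\Big\{p_t-\alpha(X_t-X_{i-1})
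+\int_{i-1}^t\varphi_s\,dW_s\Big\}\,dt .
\end{equation}
Hence $h_i:=E_{i-1}[U_i+Q_i]$ equals $c_0+c_1\sigma_{i-1}^2$ for constants $c_0$
and $c_1>0$. By \eqref{reset}, there is a parameter $\theta_0$, with
$\alpha_0^g=c_1\alpha$ and $\beta_0^g=c_1\beta$, such that $h_i=h_i(\theta_0)$,
where
\begin{equation}\label{rec}
h_{i+1}(\theta)=\omega^g+\gamma h_i(\theta)-\alpha^gR_i+\beta^gU_i,\qquad
h_1(\theta)=h_1,\qquad\theta=(\omega^g,\gamma,\alpha^g,\beta^g)^{\top}.
\end{equation}
We write $D_i=U_i+Q_i-h_i$ and collect the regressors in
\[
z_i=(1,\ h_i,\ -R_i,\ U_i)^{\top}.
\]
The next proposition shows that the jumps keep these vectors away from every
linear hyperplane. We use $|\cdot|$ for the Euclidean norm.

\begin{proposition}\label{prop-design}
We have $\sup_iE|z_i|^b<\infty$. Moreover,
\[
\kappa_n=\min_{|a|=1}\frac1n\sum_{i=1}^{n-1}|a^{\top}z_i|
\]
is bounded away from zero in probability: for each $\varepsilon>0$, there is
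$c>0$ such that $\liminf_nP(\kappa_n\ge c)\ge1-\varepsilon$.
\end{proposition}

\begin{remark}
The continuous-time model is used only through \eqref{rec} and Proposition
\ref{prop-design}. The results below thus extend to any daily model, with or
without jumps, that has these two properties.
\end{remark}

\section{Estimation procedure}\label{SEC-3}

\subsection{A model setup}

The sample covers $n$ days. The returns $R_i$ are observed exactly. Day $i$ also
supplies $m_i$ noisy intra-day prices, and $m$ is the average of the $m_i$.
These prices yield estimators $RV_i$ of $U_i$ and $\hat V_i$ of $U_i+Q_i$. As in
\citet{KS}, the error of $\hat V_i$ is taken to be a martingale difference, so
that
\begin{equation}\label{regression}
\hat V_i=h_i+\tilde D_i,\qquad E_{i-1}[\tilde D_i]=0 .
\end{equation}

\subsection{Model parameters estimation}

Limits are taken as $m,n\to\infty$. The letter $C$ denotes constants that do not
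depend on $\theta$, $m$, $n$, or time indices, and $\|Y\|_b=(E|Y|^b)^{1/b}$.

Let $\tau=c_\tau n^{1/b}$ with $c_\tau>0$. The Huber loss and half of its
derivative are
\[
\ell(x)=\begin{cases}x^2,&|x|\le\tau,\\ 2\tau|x|-\tau^2,&|x|>\tau,\end{cases}
\qquad \psi(x)=\max\{-\tau,\min(x,\tau)\}.
\]
Define $\hat h_i(\theta)$ by the recursion \eqref{rec} with $RV_i$ in place of
$U_i$. The starting value $\hat h_1(\theta)$ may be the true one, any constant,
or more generally any function of $\theta$ whose size and Lipschitz constant are
$O_p(1)$. The Huber estimator is
\[
\hat\theta\in\arg\min_{\theta\in\overline\Theta}
\sum_{i=1}^n\ell\big(\hat V_i-\hat h_i(\theta)\big).
\]
We take the closure of the parameter space $\Theta$ so that a minimizer exists.
Any minimizer over $\Theta$ also minimizes over $\overline\Theta$. The
conditions of \citet{KS} are as follows.

\begin{assumption}\label{A1}~
\begin{enumerate}
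\item[(a)] $\theta_0\in\Theta$, where, for given positive bounds,
\[
\Theta=\big\{\theta\in(\omega_l^g,\omega_u^g)\times(\gamma_l,\gamma_u)\times
(\alpha_l^g,\alpha_u^g)\times(\beta_l^g,\beta_u^g):\gamma+\beta^g<1\big\}.
\]
\item[(b)] $E[\sigma_t^{2b}]\le C$, $E|R_i|^{2b}\le C$, and
$E_{i-1}|\tilde D_i|^b\le C$ a.s., for all $t$ and $i$.
\item[(c)] Uniformly in $i$, $m_i\asymp m$ and the observation times have mesh
$O(m^{-1})$. Also, $n^{4(b-1)/b}/m\to0$.
\item[(d)] $\sup_i|RV_i-U_i|=O_p(m^{-1/4})$.
\item[(e)] For each $\theta$, the variables
$\tau^{b-2}\{\ell(\hat V_i-h_i(\theta))-E_{i-1}\ell(\hat V_i-h_i(\theta))\}$
form a uniformly integrable family.
\item[(f)] The process $(\tilde D_i,D_i,Q_i,R_i)$ is stationary and ergodic.
\end{enumerate}
\end{assumption}

Under (f), let $\dot h_i$ be the stationary version of
$\partial h_i(\theta_0)/\partial\theta$, constructed in Section
\ref{sec-limit}. Put
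\begin{align*}
V_1&=\lim n^{(b-2)/b}E[\psi(\tilde D_i)^2],&
V_2&=E[\dot h_i\dot h_i^{\top}],\\
S&=\lim n^{(b-1)/b}E[\{\psi(\tilde D_i)-\tilde D_i\}\dot h_i],&
\Omega&=E[\tilde D_i^2\dot h_i\dot h_i^{\top}].
\end{align*}
Theorem 1 of \citet{KS} makes two assertions. The first is the rate \eqref{rate}
below, under (a)--(e) without the growth condition on $m$. The second is that,
under Assumption \ref{A1} with $b\in(3/2,2]$,
\begin{equation}\label{KSlimit}
n^{(b-1)/b}(\hat\theta-\theta_0)\overset{d}{\to}N(V_2^{-1}S,\ V_1V_2^{-1}).
\end{equation}
This presupposes that $V_2$ is finite. Their formula for $V_1$ counts the event
$|\tilde D_i|=\tau$ twice, which by \eqref{tail} below does not change the
limit.

\begin{theorem}\label{main}
Let $b\in(1,2]$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{A1}(a), (b), and (d),
\begin{equation}\label{rate}
\|\hat\theta-\theta_0\|_{\max}=O_p\big(m^{-1/4}+n^{(1-b)/b}\big).
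\end{equation}
\item[(ii)] Under Assumption \ref{A1} with $b<2$, we have $S=0$, $V_1=0$, and
$n^{(b-1)/b}(\hat\theta-\theta_0)\overset{p}{\to}0$. Thus \eqref{KSlimit} holds.
\item[(iii)] Under Assumption \ref{A1} with $b=2$, we have $S=0$,
$V_1=E[\tilde D_i^2]$, and
\[
\sqrt n\,(\hat\theta-\theta_0)\overset{d}{\to}N(0,\ V_2^{-1}\Omega V_2^{-1}).
\]
Thus \eqref{KSlimit} holds if and only if $\Omega=V_1V_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) reflects the Marcinkiewicz--Zygmund law, by which a centered i.i.d.\
sum with a finite $b$-th moment, $1<b<2$, is $o(n^{1/b})$. The proof also shows
that, under Assumption \ref{A1}, the Huber and least squares criteria coincide
with probability tending to one; see \eqref{quadratic}. This is compatible with
the finite-sample deviation bounds that favor the Huber loss \citep{Sun}.
\end{remark}

\begin{remark}
Like \citet{KS}, we read (f) as a condition on a single process. If $\tilde D_i$
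is allowed to vary with $m$, with (b) and (e) holding uniformly, the proofs of
(i), (ii), and the expansion \eqref{bahadur} behind (iii) remain valid as
written.
\end{remark}

The equality $\Omega=V_1V_2$ holds when $E_{i-1}[\tilde D_i^2]$ is constant. The
original proof uses it when passing to the limit in the conditional variance of
the score. The next proposition shows that it does not follow from Assumption
\ref{A1}, unless that assumption is vacuous at $b=2$.

\begin{proposition}\label{prop-cov}
Suppose that Assumption \ref{A1} holds with $b=2$. After discarding finitely
many initial days, one can add uniformly small martingale differences to the
$\hat V_i$ so that \eqref{regression} and Assumption \ref{A1} still hold and
$\Omega\ne V_1V_2$.
\end{proposition}

\section{Conclusions}\label{SEC-4}

The rate of the Huber estimator in the ARGI model follows from an exact identity
for the GARCH recursion, the convexity of the scalar Huber function, and one
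martingale moment inequality. The same estimates show that the limit law is
degenerate for $b<2$ and normal with a sandwich covariance for $b=2$. In neither
case is there an asymptotic bias. Confidence regions for errors of infinite
variance would require assumptions on the shape of the tails, and we do not
pursue them here.

\appendix
\section{Appendix}

Besides textbook facts, we use two results on martingale differences $Y_i$. The
first is the inequality of \citet{vBE}: for $1\le b\le2$,
\begin{equation}\label{vBE}
E\Big|\sum_{i=1}^nY_i\Big|^b\le2\sum_{i=1}^nE|Y_i|^b .
\end{equation}
The second is the theorem of \citet{Billingsley}: if the $Y_i$ are stationary,
ergodic, and square integrable, then
$n^{-1/2}\sum_{i=1}^nY_i\overset{d}{\to}N(0,E[Y_1^2])$. We abbreviate ``with
probability tending to one'' by w.h.p.

\subsection{Proof of Proposition \ref{prop-design}}

The $U_i$ and $h_i=E_{i-1}U_i+\lambda E[J^2]$ are bounded in $L^b$ by Jensen's
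inequality, and $X_t-X_{i-1}$, $t\in[i-1,i]$, is bounded in $L^2$ by It\^o's
isometry. This gives the moment bound. By \eqref{ARGI} and Doob's inequality,
the martingales $\int_{i-1}^t\sigma\,dB$ and $\int_{i-1}^t\varphi\,dW$ have
integrable suprema over the day. They therefore remain martingales when
$\sigma(Z)$ is added to the filtration.

Fix a unit vector $a\ne(\pm1,0,0,0)^{\top}$. Put $Y_i=a^{\top}z_i$ if
$(a_3,a_4)\ne0$, and $Y_i=a^{\top}z_{i+1}$ otherwise. By \eqref{rec}, in both
cases $Y_i$ is an $\FF_{i-1}$-measurable variable plus $uR_i+vU_i$, for
constants $(u,v)\ne0$. So \eqref{solve} gives
$E[Y_i\mid\FF_{i-1}\vee\sigma(Z)]=P_i+\xi_i$, where $P_i$ is
$\FF_{i-1}$-measurable and
\[
\xi_i=\int_{i-1}^i\Big\{u-v\alpha\,\frac{e^{\beta(i-t)}-1}{\beta}\Big\}\,dZ_t .
\]
The variable $\xi_i$ is independent of $\FF_{i-1}$, and its law does not depend
on $i$. It is not constant, since it vanishes on days without jumps and is a.s.\
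nonzero on days with exactly one nonzero jump. Jensen's inequality now gives
\[
E_{i-1}|Y_i|\ge\min_{x\in\mathbb R}E|x+\xi_1|=:c(a)>0 .
\]
By \eqref{vBE}, the average of $|Y_i|-E_{i-1}|Y_i|$ tends to zero in
probability. Hence $f_n(a):=n^{-1}\sum_{i<n}|a^{\top}z_i|\ge c(a)/2$ w.h.p. For
the two excluded vectors, this holds trivially with $c(a)=1$.

By Markov's inequality, there is $K$ such that, for every $n$, $f_n$ is
$K$-Lipschitz with probability at least $1-\varepsilon$. Cover the unit sphere
by finitely many balls with centers $a^{(j)}$ and radii $c(a^{(j)})/(4K)$, and
take $c=\min_jc(a^{(j)})/4$. \pfend

\subsection{Proof of Theorem \ref{main}(i)}

Write $e_i=\tilde D_i$ and $r_n=n^{(1-b)/b}$, so that $\tau^{1-b}\asymp r_n$ and
$\tau^{2-b}/n\asymp r_n^2$. Unmarked sums run over $i=1,\dots,n$. The definition
of $\ell$ gives
\begin{equation}\label{huber1}
\psi(x)^2\le\ell(x)\le\min\{x^2,\,2\tau^{2-b}|x|^b\},\qquad
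|x-\psi(x)|\le\tau^{-1}\ell(x)\ind_{\{|x|>\tau\}} .
\end{equation}
Since $\ell$ is convex, and quadratic on $[-\tau,\tau]$,
\begin{equation}\label{huber2}
\ell(x-d)-\ell(x)\ge-2\psi(x)d+d^2\ind_{\{|x|+|d|\le\tau\}} .
\end{equation}
On $\overline\Theta$ we have $0<\gamma\le1-\beta_l^g$. Fix
$\rho\in(1-\beta_l^g,1)$, set $z_j=0$ for $j\le0$, and define
\[
x_i(\gamma)=\sum_{k\ge1}\gamma^{k-1}z_{i-k},\qquad
G_i=\sum_{k\ge1}\rho^{k-1}|z_{i-k}| .
\]
Then $x_{i+1}(\gamma)=\gamma x_i(\gamma)+z_i$, $|x_i(\gamma)|\le G_i$, and
$\|G_i\|_b\le C$.

\begin{lemma}\label{lem-linear}
There are $\hat e_i$, $\hat x_i(\theta)$, and $\zeta=O_p(1)$ such that, for all
$i\le n$ and $\theta\in\overline\Theta$,
\begin{gather*}
\hat V_i-\hat h_i(\theta)=\hat e_i-(\theta-\theta_0)^{\top}\hat x_i(\theta),\\
|\hat e_i-e_i|+|\hat x_i(\theta)-x_i(\gamma)|\le\epsilon_i
:=\zeta\,(m^{-1/4}+\rho^i).
\end{gather*}
\end{lemma}

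\noindent\textbf{Proof of Lemma \ref{lem-linear}.}
Put $\hat e_i=\hat V_i-\hat h_i(\theta_0)$ and
$\hat z_i=(1,\hat h_i(\theta_0),-R_i,RV_i)^{\top}$. Subtracting the recursions
at $\theta$ and $\theta_0$ gives
\[
\hat h_{i+1}(\theta)-\hat h_{i+1}(\theta_0)
=\gamma\{\hat h_i(\theta)-\hat h_i(\theta_0)\}+(\theta-\theta_0)^{\top}\hat z_i .
\]
As the starting value is Lipschitz, we can write
$\hat h_1(\theta)-\hat h_1(\theta_0)=(\theta-\theta_0)^{\top}\hat x_1(\theta)$
with $\sup_\theta|\hat x_1(\theta)|=O_p(1)$. The identity then holds with
$\hat x_{i+1}(\theta)=\gamma\hat x_i(\theta)+\hat z_i$.

If $y_{i+1}=\gamma y_i+g_i$ with $|y_1|\le A$ and $|g_i|\le A(m^{-1/4}+\rho^i)$,
summing a geometric series gives $|y_i|\le CA(m^{-1/4}+\rho^i)$. Apply this
first to $y_i=\hat h_i(\theta_0)-h_i$, for which $g_i=\beta_0^g(RV_i-U_i)$. With
(d), this bounds $\hat e_i-e_i$ and $\hat z_i-z_i$. Then apply it to
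$y_i=\hat x_i(\theta)-x_i(\gamma)$, for which $g_i=\hat z_i-z_i$. \pfend

\begin{lemma}\label{lem-score}
If each $w_i$ is $\FF_{i-1}$-measurable, then
$E|n^{-1}\sum\psi(e_i)w_i|\le Cr_n\sup_i\|w_i\|_b$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-score}.}
We may assume that $w_i$ is scalar and $\|w_i\|_b\le1$. By \eqref{vBE} and (b),
$E|\sum e_iw_i|\le Cn^{1/b}=Cnr_n$. By \eqref{huber1} and (b),
$E_{i-1}|e_i-\psi(e_i)|\le Cr_n$, so replacing $e_i$ by $\psi(e_i)$ costs at
most $Cnr_n$. \pfend

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(i).}
Let $H_i=|e_i|+G_i+\epsilon_i$. This variable bounds both $|\hat e_i|$ and
$|\hat x_i(\theta)|$, and $n^{-1}\sum H_i^b=O_p(1)$.

\emph{The linear part.} Since $\psi$ is $1$-Lipschitz and $|\psi(x)|\le|x|$,
Lemma \ref{lem-linear} gives
$|\psi(\hat e_i)\hat x_i(\theta)-\psi(e_i)x_i(\gamma)|\le\epsilon_iH_i$. The
average of these errors is $O_p(m^{-1/4}+n^{-1})$ by Markov's inequality. Thus,
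with $M_k=n^{-1}\sum\psi(e_i)z_{i-k}$ and uniformly in $\theta$,
\begin{equation}\label{series}
s_n(\theta):=\frac1n\sum\psi(\hat e_i)\hat x_i(\theta)
=\sum_{k\ge1}\gamma^{k-1}M_k+O_p(m^{-1/4}+n^{-1}).
\end{equation}
The series is bounded by $T_n=\sum_{k\ge1}\rho^{k-1}|M_k|$, and
$E[T_n]\le Cr_n$ by Lemma \ref{lem-score}.

\emph{The quadratic part.} Put $\delta=\hat\theta-\theta_0$,
$d_i=\delta^{\top}\hat x_i(\hat\theta)$, and
$I=\{i\le n:|\hat e_i|+|d_i|\le\tau\}$. As $\Theta$ is bounded, $i\notin I$
implies $CH_i>\tau$, and so $|d_i|\le|\delta|H_i\le C|\delta|\tau^{1-b}H_i^b$.
Using $z_i=x_{i+1}(\hat\gamma)-\hat\gamma x_i(\hat\gamma)$, we obtain
\[
\kappa_n|\delta|\le\frac2n\sum|\delta^{\top}x_i(\hat\gamma)|
\le\frac2n\sum_{i\in I}|d_i|
+\frac{C|\delta|}{n}\sum(\tau^{1-b}H_i^b+\epsilon_i).
\]
The last term is $|\delta|\,o_p(1)$. By Proposition \ref{prop-design},
$n^{-1}\sum_{i\in I}|d_i|\ge\kappa_n|\delta|/4$ w.h.p.

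\emph{The comparison.} The definition of $\hat\theta$ gives
$\sum\{\ell(\hat e_i-d_i)-\ell(\hat e_i)\}\le0$. By the Cauchy--Schwarz
inequality and \eqref{huber2}, w.h.p.
\[
\frac{\kappa_n^2|\delta|^2}{16}\le\frac1n\sum_{i\in I}d_i^2
\le\frac2n\sum\psi(\hat e_i)d_i\le2|\delta|\,|s_n(\hat\theta)| .
\]
Therefore
\begin{equation}\label{key}
|\hat\theta-\theta_0|\le O_p(1)\,(T_n+m^{-1/4}+n^{-1}),
\end{equation}
and \eqref{rate} follows from $E[T_n]\le Cr_n$. \pfend

\subsection{Proof of Theorem \ref{main}(ii) and (iii)}\label{sec-limit}

We first record what the remaining assumptions provide. By (c),
$m^{-1/4}+n^{-1}=o(r_n)$.

Extend the stationary process in (f) to $i\in\mathbb Z$. By stationarity and
martingale convergence, $e_i$ has mean zero and $b$-th moment at most $C$ given
the infinite past of this process. Substituting $U_i=h_i+D_i-Q_i$ in \eqref{rec}
shows that $h_i$ is an autoregression with coefficient $\gamma_0+\beta_0^g<1$
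and a stationary input in $L^b$. Its stationary solution defines a stationary
ergodic version $z_i^*$ of $z_i$, and
$\dot h_i=\sum_{k\ge1}\gamma_0^{k-1}z_{i-k}^*$. The effect of the starting value
decays geometrically, so, for some $q<1$,
\begin{equation}\label{stationary}
\|z_i-z_i^*\|_b+\|x_i(\gamma_0)-\dot h_i\|_b\le Cq^i .
\end{equation}
In particular, the $|z_i|^b$ are uniformly integrable. Also, $V_2$ is positive
definite whenever it is finite. Indeed, $a^{\top}\dot h_i=0$ a.s.\ implies
$a^{\top}z_i^*=a^{\top}(\dot h_{i+1}-\gamma_0\dot h_i)=0$, and then $a=0$ by
\eqref{stationary} and Proposition \ref{prop-design}.

By \eqref{huber1} and (b), $\tau^{b-2}E_{i-1}\ell(e_i)\le C$. So (e) at
$\theta_0$ says that the variables $\tau^{b-2}\ell(e_i)$ are uniformly
integrable. They exceed $\tau^b/4$ when $|e_i|>\tau/2$, whence
\begin{equation}\label{tail}
\sup_iE\big[\ell(e_i)\ind_{\{|e_i|>\tau/2\}}\big]=o(\tau^{2-b}).
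\end{equation}
This has two consequences. First, splitting at $|\dot h_i|=K$ and using
\eqref{huber1},
\[
r_n^{-1}E\big[|e_i-\psi(e_i)|\,|\dot h_i|\big]
\le K\,o(1)+CE\big[|\dot h_i|\ind_{\{|\dot h_i|>K\}}\big].
\]
Since $K$ is arbitrary, $S=0$. Second,
$\sum P(|e_i|>\tau/2)=o(n\tau^{-b})=o(1)$, while uniform integrability gives
$\max_{i\le n}G_i\le C\max_{i\le n}|z_i|=o_p(\tau)$. By Lemma \ref{lem-linear},
w.h.p.
\begin{equation}\label{quadratic}
|e_i|\le\tau\quad\text{and}\quad|\hat V_i-\hat h_i(\theta)|\le\tau
\qquad\text{for all }i\le n\text{ and }\theta\in\overline\Theta .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{main}(ii).}
For $b<2$, the variables $\tau^{b-2}\ell(e_i)\le\tau^{b-2}e_i^2$ tend to zero in
probability, uniformly in $i$. By uniform integrability,
$\Lambda_n:=\sup_iE[\ell(e_i)]=o(\tau^{2-b})$. As $\psi^2\le\ell$, this gives
$V_1=0$.

Split $z_{i-k}$ in $M_k$ according to whether $|z_{i-k}|\le K$. Apply Lemma
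\ref{lem-score} to the unbounded part. For the bounded part, write $\psi(e_i)$
as the sum of the martingale difference $\psi(e_i)-E_{i-1}\psi(e_i)$ and the
remainder $E_{i-1}[\psi(e_i)-e_i]$. By \eqref{huber1}, the former has variance
at most $\Lambda_n$ and the latter has $L^1$ norm at most $\Lambda_n/\tau$.
Hence
\[
\sup_kE|M_k|\le K\big\{(\Lambda_n/n)^{1/2}+\Lambda_n/\tau\big\}
+Cr_n\sup_i\big\|z_i\ind_{\{|z_i|>K\}}\big\|_b .
\]
The term in braces is $o(r_n)$, and the last supremum vanishes as $K\to\infty$.
Thus $E[T_n]=o(r_n)$, and \eqref{key} gives $\hat\theta-\theta_0=o_p(r_n)$.
\pfend

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(iii).}
For $b=2$, the matrices $V_2$ and $\Omega$ are finite, $V_1=E[e_i^2]$ by
monotone convergence, and $\Delta_n:=n^{-1/2}\sum e_i\dot h_i$ is bounded in
$L^2$. Let $\theta=\theta_0+t/\sqrt n$ for any random $t=O_p(1)$. Since $\Theta$
is open, $\theta\in\Theta$ w.h.p. On the event \eqref{quadratic}, the criterion
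at $\theta$ minus the criterion at $\theta_0$ is exactly
\[
F_n(t)=t^{\top}\Big\{\frac1n\sum\hat x_i(\theta)\hat x_i(\theta)^{\top}\Big\}t
-2\sqrt n\,t^{\top}s_n(\theta).
\]
We have $|\gamma^{k-1}-\gamma_0^{k-1}|\le C\rho^{k-1}|\gamma-\gamma_0|$. So
replacing $\gamma$ by $\gamma_0$ changes $x_i(\gamma)$ by at most
$C|\gamma-\gamma_0|G_i$, and changes the series in \eqref{series} by at most
$C|\gamma-\gamma_0|T_n=O_p(n^{-1})$. With Lemma \ref{lem-linear},
\eqref{stationary}, and \eqref{quadratic}, this gives
\begin{gather*}
\frac1n\sum|\hat x_i(\theta)-\dot h_i|^2=o_p(1),\\
\sqrt n\,s_n(\theta)=n^{-1/2}\sum e_ix_i(\gamma_0)+o_p(1)=\Delta_n+o_p(1).
\end{gather*}
By the ergodic theorem, $F_n(t)=t^{\top}V_2t-2t^{\top}\Delta_n+o_p(1)$. Apply
this to $t^*=V_2^{-1}\Delta_n$ and to $\hat t=\sqrt n(\hat\theta-\theta_0)$,
which is $O_p(1)$ by part (i). Then, w.h.p.,
\[
0\ge F_n(\hat t\,)-F_n(t^*)=(\hat t-t^*)^{\top}V_2(\hat t-t^*)+o_p(1).
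\]
As $V_2$ is positive definite,
\begin{equation}\label{bahadur}
\sqrt n\,(\hat\theta-\theta_0)=V_2^{-1}\Delta_n+o_p(1).
\end{equation}
Billingsley's theorem and the Cram\'er--Wold device give
$\Delta_n\overset{d}{\to}N(0,\Omega)$. \pfend

\subsection{Proof of Proposition \ref{prop-cov}}

If $\Omega\ne V_1V_2$, nothing needs to be added. Otherwise, let
$A_i=\sum_{k\ge1}\gamma_0^{k-1}(R_{i-k}-E[R_1])$, and let $A_i^K$ be the sum of
its first $K$ terms. The first coordinate of $\dot h_i$ is $(1-\gamma_0)^{-1}$,
and the third is a constant minus $A_i$. Since $V_2$ is positive definite, the
centered variable $A_i$ is not a.s.\ zero. Put $w_i=\ind_{\{A_i^K>0\}}$. As
$K\to\infty$, $A_i^K\to A_i$ in $L^1$, so
$E[w_iA_i]\to E[\max(A_i,0)]>0$. Fix $K$ with $E[w_iA_i]>0$ and discard the
first $K$ days.

Add $\varepsilon\eta_iw_i$ to $\hat V_i$, where $\varepsilon>0$ is arbitrary and
the $\eta_i$ are i.i.d.\ fair signs, independent of everything else, with
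$\eta_i$ revealed at time $i$. Equation \eqref{regression} and conditions
(a)--(d) are preserved. So is (f), because an ergodic process paired with an
independent i.i.d.\ sequence is ergodic. The new losses in (e) are at most
$C(1+e_i^2+G_i^2)$. They and their conditional expectations are therefore
uniformly integrable, and (e) holds.

The matrix $V_2$ is unchanged, $V_1$ increases by $\varepsilon^2E[w_i]$, and
$\Omega$ increases by $\varepsilon^2E[w_i\dot h_i\dot h_i^{\top}]$. The $(1,3)$
entry of $\Omega-V_1V_2$ thus becomes
$-\varepsilon^2E[w_iA_i]/(1-\gamma_0)\ne0$. \pfend

\end{document}
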